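\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\md}{\mathop{}\!\mathrm{d}}
\newcommand{\ot}{\operatorname{OT}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
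\newcommand{\sS}{\mathsf{S}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\ninf}[1]{\|#1\|_{\infty}}

\title{High-accuracy sampling of transport-relaxed Schr\"odinger bridges\\ with smooth log-concave references}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transport-relaxed Schr\"odinger bridge of Jiang, Xu and Zhang joins two finitely supported measures through an absolutely continuous reference. We study its computational complexity in arbitrary dimension. We assume that the reference density, multiplied by the Gaussian factor coming from the penalty, is smooth and strongly log-concave; this covers every nondegenerate Gaussian reference. Let \(M\) bound the dimension, the number of atoms, their inverse weights and inverse separation, and the remaining scale parameters. The dual potentials can be approximated within \(\delta\) in time \(\poly(M,\log(1/\delta))\,\delta^{-2}\), while computing them to polynomially many digits is \#P-hard, even for a Gaussian reference. Our main result is that the bridge can nevertheless be sampled with total variation error \(\delta\) in expected time \(\poly(M,\log(1/\delta))\). In a query model, we show that the optimal dependence on the accuracy becomes \(\delta^{-1+o(1)}\) if the time bound must hold surely, or if the sampler must also name the atoms to which its output is transported.
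\end{abstract}

\section{Introduction}
A Schr\"odinger bridge is the coupling of two given laws that is closest in relative entropy to a reference law \(\gamma\); see \citet{leonard}. In generative modeling the two laws are known through data,
\[
\mu=\sum_{i=1}^{n}a_i\delta_{x_i},\qquad \nu=\sum_{j=1}^{m}b_j\delta_{y_j},\qquad x_i,y_j\in\R^d,
\]
and \(\gamma\) has a density \(\rho\) on \(\R^{2d}\). Every coupling then has infinite entropy. \citet{jxz} remove this obstruction by charging for a change of the marginals:
\begin{equation}
\label{eqn-tsb}
\inf_{\pi\in\mathscr P(\R^{2d})}\bigl\{\varepsilon^{-1}\ot(\mu,\pi_x)+\varepsilon^{-1}\ot(\nu,\pi_y)+H(\pi|\gamma)\bigr\}.
\end{equation}
Here \(\ot\) is the optimal transport cost for \(\frac12\|\cdot-\cdot\|^2\), and \(\pi_x,\pi_y\) are the marginals of \(\pi\). They show that the minimizer, the \emph{transport-relaxed bridge}, has the density
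\begin{equation}
\label{eqn-dens}
\pi^*(z)=\exp\Bigl(\max_{i,j}\{\langle z,v_{ij}\rangle+u^*_{ij}\}-V(z)\Bigr),
\end{equation}
where
\[
v_{ij}=\frac{(x_i,y_j)}{\varepsilon},\qquad V(z)=\frac{\|z\|^2}{2\varepsilon}-\log\rho(z),\qquad u^*_{ij}=\frac{\alpha_i^*+\beta_j^*}{\varepsilon},
\]
and \((\alpha^*,\beta^*)\) maximizes a concave dual function. They also give two linearly convergent iterations for these potentials.

The intended use of the bridge is to generate samples in high dimension, and these results leave open whether that can be done efficiently. Each iteration involves integrals over \(\R^{2d}\), which are treated as exact. The rates are asymptotic, and their proofs rest on lower bounds for quantities that may be exponentially small. Moreover, Monte Carlo integration to accuracy \(\delta\) costs \(\delta^{-2}\), which cancels the benefit of linear convergence. By comparison, a log-concave law can be sampled at a cost polynomial in the dimension and in \(\log(1/\delta)\). We ask whether the relaxed bridge admits a sampler of this quality, although it is typically multimodal and its density is defined only implicitly.

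\subsection{Main results}
We work under Assumption~\ref{asmp}. It requires \(M^{-1}\Id\preceq\nabla^2V\preceq M\Id\), and it requires \(M\) to bound \(d,n,m\), the inverse weights, the norms and inverse separation of the \(v_{ij}\), and \(\|\nabla V(0)\|\). For a suitable \(M\), the condition on \(V\) holds for every nondegenerate Gaussian reference and every \(\varepsilon\). It also holds without log-concavity of \(\rho\) if \(\|\nabla^2\log\rho\|\le1/(2\varepsilon)\). Time is measured in real arithmetic operations and evaluations of \(\rho\).

Theorem~\ref{thm-pot} gives a randomized algorithm that approximates \(u^*\) within \(\delta\) in the maximum norm, in time \(\poly(M,\log(1/\delta))\,\delta^{-2}\). No lower bound on the curvature of the dual problem is assumed. Theorem~\ref{thm-sharp} shows that computing the potentials to polynomially many digits is \#P-hard, already for a Gaussian reference. The same is true of ratios of the density \eqref{eqn-dens}, which a Metropolis or rejection step would normally evaluate.

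Our main result, Theorem~\ref{thm-main}, is that sampling escapes this hardness:
\begin{center}
\emph{under Assumption~\ref{asmp}, \(\pi^*\) can be sampled with total variation error \(\delta\)\\ in expected time \(\poly(M,\log(1/\delta))\).}
\end{center}
The result depends on the exact form of the task. Call the pair \((i,j)\) attaining the maximum in \eqref{eqn-dens} the \emph{label} of \(z\). It names the atoms to which the two halves of \(z\) are optimally transported. Up to factors \(\poly(M,\log(1/\delta))\), we obtain the following costs.
\begin{center}
\begin{tabular}{lll}
task & time bound & cost\\ \hline
approximate the potentials & worst case & \(\delta^{-2}\)\\
sample the bridge with its label & expected & \(\delta^{-1}\)\\
sample the bridge & worst case & \(\delta^{-1}\)\\
sample the bridge & expected & \(1\)
\end{tabular}
\end{center}
By Theorem~\ref{thm-lower}, all the exponents of \(\delta\) are optimal when \(\rho\) is accessed through evaluations. The degrees of our polynomials in \(M\) are large, and we make no claim of practical efficiency.

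The sampler rests on the following balance. With \(N\) Monte Carlo samples, the potentials are known within \(N^{-1/2}\). The first-order effect of this error on the density has mean zero. What remains is of order \(N^{-1}\), except in a layer of width \(N^{-1/2}\) around the kinks of \eqref{eqn-dens}. There it is of order \(N^{-1/2}\), because the relaxed density is continuous. A correction that costs \(N\) is therefore needed with probability \(N^{-1}\), and every dyadic value of \(N\) contributes equally to the expected time. The label is discontinuous across the kinks, which is why it costs more.

\subsection{Related literature}
The closest algorithmic work is that of \citet{ggk}. They solve the one-marginal version of \eqref{eqn-tsb} with a Gaussian reference, a semi-discrete JKO step as in \citet{lmss}, by projected stochastic gradient descent. Their budgets are polynomial in the inverse accuracy. Stochastic gradient methods for semi-discrete transport go back to \citet{gcpb}. High accuracy has been reached by methods that construct the cells. \citet{kmt} prove the convergence of a damped Newton method, and \citet{arsy} obtain the running time \(n^{O(d)}\log(1/\delta)\) given an integration oracle. Our Proposition~\ref{prop-exp} is related to the regularity theorem of \citet{kmt}, which also uses transversality of facets. We need constants that are polynomial in the dimension and errors that are relative to the mass of each cell. \citet{tsk} prove that semi-discrete transport from the uniform law on a cube is \#P-hard. Our reduction is different, since with a Gaussian reference the hardness has to come from the cells.

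It is classical that sampling can be easier than exact counting \citep{jvv}. There the weights are explicit and only their sum is hard to compute, whereas here the weights themselves are hard. We use the log-concave samplers of \citet{lv} and the telescoping product of \citet{dfk}.

Tossing a coin whose bias is never computed is the subject of Bernoulli factories \citep{ko,np}. The link between smoothness and the tail of the number of tosses is studied by \citet{hnp}, and it motivates our lower bounds. Randomized multilevel estimators are developed by \citet{rg}. The antithetic difference \eqref{eqn-delta} was applied to solutions of smooth stochastic programs by \citet{bg}. For nonsmooth strongly convex problems, \citet{acjjs} construct nearly unbiased estimators of the minimizer with small variance. An acceptance probability needs an estimator with values in \([0,1]\). We obtain one by adapting the level probabilities to the distance from a kink.

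\subsection{Outline}
Section~\ref{sec-pre} fixes the setting. Section~\ref{sec-geo} gives polynomial bounds on the geometry of the optimal cells. Section~\ref{sec-pot} approximates the potentials, and Section~\ref{sec-sample} constructs the sampler. Section~\ref{sec-hard} contains the hardness result and the lower bounds.

\section{Preliminaries}
\label{sec-pre}
\subsection{Notations}
The letters \(k,l,l'\) denote pairs \((i,j)\) with \(1\le i\le n\) and \(1\le j\le m\). Products and quotients of arrays in \(\R^{n\times m}\) are taken entrywise. We write \(\ninf{\cdot}\) for the maximum norm and its operator norm, and \(\|\cdot\|\) for the Euclidean norm. Let
\[
\cU=\{(p_i+q_j)_{i,j}:p\in\R^n,\ q\in\R^m\}\subseteq\R^{n\times m},
\]
and let \(\sS:\R^{n\times m}\to\R^{n+m}\) return the row and column sums of an array. We identify absolutely continuous measures with their densities.

\subsection{The relaxed bridge and its dual}
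For \(u\in\cU\) and \(z\in\R^{2d}\), set
\[
F_k(z,u)=\langle z,v_k\rangle+u_k,\qquad F(z,u)=\max_kF_k(z,u),\qquad \pi_u=e^{F(\cdot,u)-V}.
\]
The cell \(C_k(u)=\{z:F(z,u)=F_k(z,u)\}\) is a product of two Laguerre cells. Its mass is \(P_k(u)=\pi_u(C_k(u))\). Let \(\gap(z,u)\) be the difference between the two largest values of \(F_k(z,u)\), with \(\gap=\infty\) if \(nm=1\). As functions of \(u\), \(F\) is \(1\)-Lipschitz and \(\gap\) is \(2\)-Lipschitz.

The next statement is Theorem~3.3 of \citet{jxz} with its first-order conditions, after rescaling space by \(\sqrt\varepsilon\).
\begin{thm}
\label{thm-dual}
Let \(\rho\) be a positive probability density. The equation
\begin{equation}
\label{eqn-foc}
\sS P(u)=(a,b)
\end{equation}
has exactly one solution \(u^*\in\cU\). The minimizer of \eqref{eqn-tsb} is \(\pi^*=\pi_{u^*}\), and the minimum equals \(\sum_{i,j}a_ib_j(u^*_{ij}+\frac\varepsilon2\|v_{ij}\|^2)\).
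\end{thm}
We write \(P^*=P(u^*)\). The \emph{labelled bridge} is the law of \((z,k)\), where \(z\sim\pi^*\) and \(z\in C_k(u^*)\).

\begin{asmp}
\label{asmp}
There is a known number \(M\ge2\) such that
\begin{enumerate}[(i)]
\item \(d,n,m\le M\) and \(a_i,b_j\ge M^{-1}\);
\item \(\|v_k\|\le M\), and \(\|v_k-v_l\|\ge M^{-1}\) for \(k\ne l\);
\item \(V\in C^2(\R^{2d})\), \(M^{-1}\Id\preceq\nabla^2V\preceq M\Id\) and \(\|\nabla V(0)\|\le M\).
\end{enumerate}
\end{asmp}
The assumption persists when \(M\) increases, so we take \(M\) larger than a suitable absolute constant. In \(M^C\) and \(M^{-C}\), the exponent is an absolute constant that may change from line to line. Subtracting \(V(0)\) from \(V\) and from every \(u_k\) does not change \(\pi_u\), so we assume \(V(0)=0\). Then
\begin{equation}
\label{eqn-V}
\frac{\|z\|^2}{2M}-M\|z\|\le V(z)\le\frac{M\|z\|^2}{2}+M\|z\|.
\end{equation}
Equation \eqref{eqn-foc} involves only \(a,b,(v_k)\) and \(V\). It is uniquely solvable for all such data satisfying Assumption~\ref{asmp}. Indeed, up to an additive constant in \(V\), they come from a probability reference with \(\varepsilon=2M\) and rescaled atoms.

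\subsection{Model of computation and log-concave sampling}
Except in Theorem~\ref{thm-sharp}, the following have unit cost: real arithmetic, comparisons, \(\exp\), \(\log\), uniform random numbers and evaluations of \(\rho\). To sample a law \emph{with error \(\delta\)} is to produce a law within \(\delta\) of it in total variation. A subroutine that exceeds its worst-case time bound, or meets an undefined operation, stops with an arbitrary answer.

We use the following consequence of \citet{lv}.
\begin{thm}
\label{thm-lv}
Let \(K\) be a convex body of dimension at most \(A\), given by a membership test, that contains the centered ball of radius \(1/A\) and lies in that of radius \(A\). Let \(\psi\) be concave and \(A\)-Lipschitz on \(K\), and given by its values. The law proportional to \(e^{\psi}\mathbf 1_K\) can be sampled with error \(\delta\) in worst-case time \(\poly(A,\log(1/\delta))\).
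\end{thm}

\section{Geometry of the optimal cells}
\label{sec-geo}
Assumption~\ref{asmp} is in force in Sections~\ref{sec-geo}--\ref{sec-sample}. It bounds the row and column sums of \(P^*\) from below, but individual entries may be exponentially small. We show that \eqref{eqn-foc} is nevertheless smooth and well conditioned if masses are measured by their relative changes.

\begin{lem}
\label{lem-fat}
We have \(\ninf{u^*}\le M^C\) and
\begin{equation}
\label{eqn-gap}
\pi^*\bigl(\gap(\cdot,u^*)\le s\bigr)\le M^Cs\qquad\text{for all }s>0.
\end{equation}
There are \(s_0=M^{-C}\), \(R_0=M^C\) and points \(z_k^*\) with \(\|z^*_k\|\le R_0\) such that \(F_k(z_k^*,u^*)\ge F_l(z_k^*,u^*)+s_0\) for all \(l\ne k\).
\end{lem}
\begin{proof}
Let \(q_k\) be the probability density proportional to \(\exp(F_k(\cdot,u^*)-V)\). The latter function is at most \(\pi^*\), so its integral is at most one, and hence \(\pi^*\le\sum_kq_k\). For a unit vector \(\omega\), integration by parts gives
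\[
\Bigl(\int|\partial_\omega q_k|\Bigr)^2\le\int(\partial_\omega\log q_k)^2q_k=\int(\partial^2_\omega V)\,q_k\le M.
\]
Thus the one-dimensional projections of \(q_k\) have densities bounded by \(\sqrt M\). The set in \eqref{eqn-gap} is covered by \(M^4\) slabs of width \(2Ms\), which proves \eqref{eqn-gap}. The identity \(\int\langle z,\nabla V-v_k\rangle q_k=2d\) and strong convexity give \(\int\|z\|^2\md\pi^*\le M^C\).

Choose \(s_0\) and \(R_0\) so that the set \(\{\gap(\cdot,u^*)>s_0,\ \|z\|\le R_0/2\}\) has \(\pi^*\)-mass greater than \(1-M^{-1}\). Since \(a_i\ge M^{-1}\), it meets \(\bigcup_jC_{ij}(u^*)\). Let \(\bar x_i\) be the first component of a common point. Define \(\bar y_j\) in the same way. Each \(F_{ij}\) is the sum of a function of \((i,x)\) and a function of \((j,y)\), so \(z_{ij}^*=(\bar x_i,\bar y_j)\) has the required margin.

The margins imply \(|u_k^*-u_l^*|\le M^C\). The largest of the integrals \(\int\exp(F_k(\cdot,u^*)-V)\) lies in \([M^{-2},1]\). With \eqref{eqn-V}, this gives \(\ninf{u^*}\le M^C\).
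\end{proof}

Let \(\cB=\{u\in\cU:\ninf{u-u^*}\le r_1\}\), where \(r_1\le s_0/20\) will be fixed below. We call \((z_k)\) a family of \emph{centers} if \(\|z_k\|\le2R_0\) and
\[
s_{kl}(u):=F_k(z_k,u)-F_l(z_k,u)\ge s_0/4\qquad\text{for all }u\in\cB,\ l\ne k.
\]
The points \(z_k^*\) are centers. Centers can also be computed in time \(M^C\) from any \(\hat u\in\cB\). It suffices to impose \(\|z_k\|\le2R_0\) and \(s_{kl}(\hat u)\ge s_0/2\). These convex constraints hold on a ball of radius \(M^{-C}\) around \(z_k^*\), so the ellipsoid method applies.

Fix centers and an index \(k\). For \(u\in\cB\), let \(Q_k^u\) be the law of \(z-z_k\) when \(z\) is drawn from \(\pi_u\) conditioned on \(C_k(u)\).

\begin{lem}
\label{lem-cond}
There is \(A=M^C\), independent of \(r_1\), such that for \(u\in\cB\) and \(W\sim Q_k^u\),
\begin{equation}
\label{eqn-moment}
\E\exp\bigl((1+\|W\|^2)/A\bigr)\le2,
\end{equation}
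and every one-dimensional projection of \(W\) has a density bounded by \(M^C\).
\end{lem}
\begin{proof}
The cell contains the ball of radius \(s_0/(8M)\) around \(z_k\). By \eqref{eqn-V}, we get \(P_k(u)\ge\exp(-M^C)\), and then \(\E\exp(\|W\|^2/(8M))\le\exp(M^C)\). Jensen's inequality gives \eqref{eqn-moment}.

Let \(q\) be the density of \(W\) on the polyhedron \(K=C_k(u)-z_k\). The divergence theorem for the field \(q(w)w\) gives
\[
\frac{s_0}{8M}\int_{\partial K}q\le2d+\int_K\langle w,\nabla q\rangle\le M^C.
\]
The density of a projection is at most the total variation of \(q\mathbf 1_K\), which equals \(\int_K\|\nabla q\|+\int_{\partial K}q\le M^C\).
\end{proof}

Next we write the cell masses as expectations of Lipschitz functions of \(u\). We have \(z_k+w\in C_k(u)\) if and only if \(\cN(w,u)\le1\), where
\[
\cN(w,u)=\max_{l\ne k}\frac{\langle w,v_l-v_k\rangle}{s_{kl}(u)}.
\]
The sign of \(\cN(w,u)\) does not depend on \(u\). Fix a base point \(u^\circ\in\cB\). Put \(\lambda=\cN(w,u^\circ)/\cN(w,u)\) if \(\cN(w,u)>0\), and \(\lambda=1\) otherwise. The map \(w\mapsto\lambda w\) dilates each ray and carries \(C_k(u^\circ)-z_k\) onto \(C_k(u)-z_k\). Polar coordinates therefore give
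\begin{equation}
\label{eqn-radial}
P_k(u)=P_k(u^\circ)\,\E\,G_k(W,u),\qquad W\sim Q_k^{u^\circ},
\end{equation}
where \(\log G_k(w,u)=u_k-u_k^\circ+\Gamma_w(\lambda)\) and
\[
\Gamma_w(\lambda)=2d\log\lambda+(\lambda-1)\langle w,v_k\rangle-V(z_k+\lambda w)+V(z_k+w).
\]
Each \(\log s_{kl}\) is \(8/s_0\)-Lipschitz on \(\cB\). Hence so is \(\log\lambda\), and \(\lambda\in[1/3,3]\). On this interval \(|\Gamma_w'|+|\Gamma_w''|\le M^C(1+\|w\|^2)\). It follows that
\begin{equation}
\label{eqn-lip}
u\mapsto\log G_k(w,u)\ \text{ is \(M^C(1+\|w\|^2)\)-Lipschitz on \(\cB\) and vanishes at }u^\circ.
\end{equation}
Set \(R_1^2=5AM^2\), so that \(\Pb(\|W\|>R_1)\le e^{-4M^2}\). We now fix \(r_1=M^{-C}\) so small that
\begin{equation}
\label{eqn-env}
|\log G_k(w,u)|\le\log\bar G(w):=\frac{1+\|w\|^2}{2(1+R_1^2)}\qquad\text{on }\cB.
\end{equation}
Then \(\bar G\le2\) for \(\|w\|\le R_1\), and \(\E\bar G(W)^4\le2\). In particular, \(P_k(u)/P_k^*\in[1/2,2]\) on \(\cB\).

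\begin{prop}
\label{prop-exp}
The map \(\log P\) is differentiable at \(u^*\). Its derivative \(D:\cU\to\R^{n\times m}\) satisfies
\[
\ninf{P(u^*+h)/P^*-1-Dh}\le M^C\ninf{h}^2+e^{-M^2}\qquad\text{for }\ninf h\le r_1.
\]
\end{prop}
\begin{proof}
Fix \(k\), take \(u^\circ=u^*\), and write \(s_l=s_{kl}(u^*)\) and \(n_l=(v_l-v_k)/s_l\).

\emph{Step 1.} We show that \(\|n_l-n_{l'}\|\ge M^{-C}\) whenever \(k,l,l'\) are distinct. We may assume \(s_l\le s_{l'}\). At the center \(z_l\) we have
\[
F_l-F_k=s_lc,\qquad F_{l'}-F_k=s_{l'}c',
\]
where \(c=\langle z_l-z_k,n_l\rangle-1\) and \(c'=\langle z_l-z_k,n_{l'}\rangle-1\). The margins at \(z_l\) give \(c>0\) and
\[
s_{l'}(c-c')\ge s_lc-s_{l'}c'\ge s_0/4.
\]
Since \(s_{l'}\) and \(\|z_l-z_k\|\) are at most \(M^C\), the claim follows. Note that no general position of the atoms is required.

\emph{Step 2.} Let \(l\) attain the maximum in \(\cN(w,u^*)\). By Step~1 it is unique for almost every \(w\). Define the linear form
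\[
T_wh=h_k+\mathbf 1_{\{\cN(w,u^*)>0\}}\,\Gamma_w'(1)\,\frac{h_k-h_l}{s_l}
\]
and the remainder \(\mathcal R=|G_k(w,u^*+h)-1-T_wh|\). By \eqref{eqn-lip} and \eqref{eqn-env},
\begin{equation}
\label{eqn-crude}
\mathcal R\le M^C(1+\|w\|^2)\bar G(w)\ninf h.
\end{equation}
If \(\cN(w,u^*)\le0\), then \(\lambda=1\). Otherwise, if \(l\) still attains the maximum at \(u^*+h\), then \(\lambda=1+(h_k-h_l)/s_l\). In both cases Taylor's formula gives
\[
\mathcal R\le M^C(1+\|w\|^2)^2\bar G(w)\ninf h^2.
\]
Dominated convergence in \eqref{eqn-radial} proves differentiability, with \((Dh)_k=\E\,T_Wh\).

If the maximizer changes and \(\|w\|\le R_1\), then \(|\langle w,n_l-n_{l'}\rangle|\le M^C\ninf h\) for some \(l'\ne l\). By Step~1 and Lemma~\ref{lem-cond}, this event has probability at most \(M^C\ninf h\). By \eqref{eqn-crude}, it contributes at most \(M^C\ninf h^2\) to \(\E\mathcal R\). The event \(\|W\|>R_1\) contributes at most \(M^Ce^{-2M^2}\), by \eqref{eqn-crude} and H\"older's inequality.
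\end{proof}

Let \(\sL h=\sS(P^*\cdot Dh)\) be the derivative of the left side of \eqref{eqn-foc} at \(u^*\).
\begin{prop}
\label{prop-inv}
The map \(\sL\) is a bijection from \(\cU\) onto the range of \(\sS\). The operator \(B\theta=\sL^{-1}\sS(P^*\theta)\) on \(\R^{n\times m}\) satisfies \(BD=\Id\) and \(\ninf B\le M^2\).
\end{prop}
\begin{proof}
Write \(u_{ij}=p_i+q_j\). The vector \(\sS P\) is the gradient of \(\pi_u(\R^{2d})\) in \((p,q)\), so its Jacobian at \(u^*\) is symmetric. The \(i\)-th row sum is nonincreasing in \(p_{i'}\) for \(i'\ne i\), and its derivative in \(q_j\) is \(P_{ij}\). The analogous facts hold for the column sums.

Change the signs of \(q\) and of the column sums. The Jacobian then has nonpositive off-diagonal entries and annihilates constants. It is thus the Laplacian of a weighted graph on the \(n+m\) atoms, in which \(x_i\) and \(y_j\) are joined by an edge of conductance \(P^*_{ij}>0\). This proves bijectivity, and \(BD=\Id\) holds by definition.

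Let \(\theta\) be the indicator of \((i,j)\). The entries of \(B\theta\) are differences of the voltages produced by a current \(P^*_{ij}\) from \(x_i\) to \(y_j\). By the maximum principle, the voltage is largest at \(x_i\) and smallest at \(y_j\). The direct edge carries at most the whole current, so these two voltages differ by at most one. Hence \(\ninf{B\theta}\le1\). Summing over the \(nm\) pairs gives the bound.
\end{proof}

\section{Approximation of the dual potentials}
\label{sec-pot}
We first construct a random version of the map \(P\).
\begin{lem}
\label{lem-X}
Given \(\hat u\in\cB\), there is a random function \(X:\cB\to\R_+^{n\times m}\) such that
\begin{enumerate}[(i)]
\item surely, \(X/P^*\) is bounded by \(8\) and \(M^C\)-Lipschitz, and \(X_k(\hat u)/P_k(\hat u)\in[1/2,2]\) for all \(k\);
\item \(\ninf{(\E X(u)-P(u))/P^*}\le e^{-M^2}\) for all \(u\in\cB\).
\end{enumerate}
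A copy of \(X\), and a draw from \(Q_k^{\hat u}\), can be sampled with error \(e^{-M^2}\) in time \(M^C\). Evaluating a copy at a given \(u\) takes time \(M^C\).
\end{lem}
\begin{proof}
Compute centers from \(\hat u\), and fix \(k\). Let \(K_\iota\) be the intersection of \(2^{\iota/(2d)}(C_k(\hat u)-z_k)\) with the centered ball of radius \(R_1\). Then \(\vol K_{\iota-1}\ge\frac12\vol K_\iota\), and \(K_J\) is the whole ball for some \(J\le M^C\). On this ball, \(\psi(w)=F_k(z_k+w,\hat u)-V(z_k+w)\) is concave and \(M^C\)-Lipschitz, and \(|\psi|\le T\) for an integer \(T\le M^C\). We have
\[
\int_{K_0}e^\psi=\vol K_J\;\prod_{\iota=1}^{J}\frac{\vol K_{\iota-1}}{\vol K_\iota}\;\prod_{\iota=1}^{T}\frac{\int_{K_0}e^{\iota\psi/T}}{\int_{K_0}e^{(\iota-1)\psi/T}}.
\]
The left side is \(P_k(\hat u)(1+O(e^{-4M^2}))\). Each ratio is at least \(1/e\), and is the mean of a function with values in \([0,e]\) under a law covered by Theorem~\ref{thm-lv}.

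Replace the ratios by independent empirical means of \(M^C\) samples each. The product is unbiased and never exceeds \(e^{2(J+T)}\) times its mean. By Hoeffding's inequality, it is within a factor \(3/2\) of its mean outside an event of probability \(e^{-2(J+T)-4M^2}\). Let \(Z_k\) have the law of the product conditioned on the complement of this event. Then \(\E Z_k=P_k(\hat u)(1+O(e^{-4M^2}))\).

Independently, let \(W_k\) have the law \(Q_k^{\hat u}\) conditioned on \(\|w\|\le R_1\). Put \(X_k(u)=Z_kG_k(W_k,u)\), with base point \(\hat u\). Property (i) follows from \eqref{eqn-lip} and \eqref{eqn-env}. Conditioning \(W_k\) changes the expectation in \eqref{eqn-radial} by \(O(e^{-2M^2})\), which gives (ii). To sample \(X\), use Theorem~\ref{thm-lv} with error \(e^{-2M^2}\) for each draw, and omit the conditioning of \(Z_k\).
\end{proof}

Our algorithms use at most \(e^{4M}\) of these draws. We may therefore analyze them with exact draws: the exact and the implemented algorithm can be coupled to agree outside an event of probability \(e^{4M-M^2}\).

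For \(N\) independent copies of \(X\), let \(\bar X_N\) be their average, and put
\[
\xi_N=\bigl(\bar X_N(u^*)-\E X(u^*)\bigr)/P^*.
\]
The next proposition gives an estimator of \(u^*\) that is linear in \(\xi_N\) up to an error of order \(1/N\).

\begin{prop}
\label{prop-local}
There are \(r=M^{-C}\), \(\Lambda=M^C\) and an integer \(N_0\le M^C\) with the following property. Suppose that \(\ninf{\hat u-u^*}\le r\). There is a preparation that takes time \(M^C\) and succeeds with probability at least \(1-e^{-M^2}\). After a successful preparation, for any \(N_0\le N\le e^{4M}\), one can compute from \(N\) fresh copies of \(X\), in time \(M^CN\), a point \(u_N\in\cU\) with \(\ninf{u_N-\hat u}\le2r\) such that
\begin{equation}
\label{eqn-bahadur}
\ninf{u_N-u^*}\le\Lambda N^{-1/2},\qquad\ninf{u_N-u^*+B\xi_N}\le\Lambda^2N^{-1}
\end{equation}
with probability at least \(1-e^{-M^2}\).
\end{prop}
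\begin{proof}
\emph{Step 1.} We claim that there is \(\Lambda_1=M^C\), independent of \(r\), such that with probability at least \(1-e^{-M^2}\) we have \(\ninf{\xi_N}\le\Lambda_1N^{-1/2}\) and
\begin{equation}
\label{eqn-unif}
\ninf{\bar X_N(u^*+h)/P^*-1-Dh-\xi_N}\le\Lambda_1\bigl(\ninf h^2+N^{-1}\bigr)\qquad\text{for all }\ninf h\le r_1.
\end{equation}
The increment \((X(u^*+h)-X(u^*))/P^*\) is bounded by \(M^C\ninf h\). Apply Hoeffding's inequality to \(\xi_N\), and to this increment at each point of an \(N^{-1}\)-net of \(\cB\). The net has at most \((3N)^{2M}\le e^{10M^2}\) points. By the Lipschitz property, the averaged increment is then within \(M^C(\ninf hN^{-1/2}+N^{-1})\) of its mean for all \(h\). Lemma~\ref{lem-X}(ii) and Proposition~\ref{prop-exp} give the claim.

\emph{Step 2.} For the preparation, take \(N=\lceil r^{-2}\rceil\). The indicators of the rows and of all but one column form a basis of \(\cU\), in which the coordinates of \(h\) are bounded by \(2\ninf h\). Let \(\hat J:\cU\to\R^{n\times m}\) be the linear map given on this basis by
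\[
\hat Jh=\bigl(\bar X_N(\hat u+rh)-\bar X_N(\hat u)\bigr)/r.
\]
If \eqref{eqn-unif} holds, then \(\hat Jh=P^*\cdot(D+\Xi)h\) with \(\ninf\Xi\le M^Cr\). We fix \(r\le\min\{r_1/3,\,1/(8M^2\Lambda_1)\}\) so small that \(\ninf{B\Xi}\le1/5\). The computable map \(\hat\sL=\sS\hat J=\sL(\Id+B\Xi)\) is then invertible. Put \(\hat B=(\Id+B\Xi)^{-1}B\). By Proposition~\ref{prop-inv},
\[
\ninf{\hat B}\le2M^2,\qquad\ninf{\Id-\hat BD}\le1/4,\qquad\hat BDB=\hat B.
\]

\emph{Step 3.} Take \(N\) fresh copies. Starting from \(\hat u\), perform \(2\lceil\log_2N\rceil\) iterations of
\[
u\mapsto u-\hat\sL^{-1}\bigl(\sS\bar X_N(u)-(a,b)\bigr)=u-\hat B\bigl(\bar X_N(u)/P^*-1\bigr).
\]
The equality uses \((a,b)=\sS P^*\). Let \(u_N\) be the result, or \(\hat u\) if an iterate moves farther than \(2r\) from \(\hat u\). On the event of Step~1, consecutive errors \(h,h'\) satisfy
\[
h'+B\xi_N=(\Id-\hat BD)(h+B\xi_N)+\zeta,\qquad\ninf\zeta\le2M^2\Lambda_1\bigl(\ninf h^2+N^{-1}\bigr).
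\]
If \(\ninf h\le r\), this gives \(\ninf{h'}\le\frac12\ninf h+M^CN^{-1/2}\). For \(N\ge N_0\), the errors therefore stay below \(r\). After half of the iterations they are at most \(M^CN^{-1/2}\). From then on \(\ninf\zeta\le M^C/N\), and the remaining iterations give the second bound in \eqref{eqn-bahadur}.
\end{proof}

\begin{thm}
\label{thm-pot}
Let Assumption~\ref{asmp} hold and let \(0<\delta<1/2\). A randomized algorithm with worst-case time \(\poly(M,\log(1/\delta))\,\delta^{-2}\) returns \(u\in\cU\) such that \(\ninf{u-u^*}\le\delta\) with probability at least \(1-\delta\).
\end{thm}
\begin{rmk}
On this event, \(e^{-\delta}\pi^*\le\pi_u\le e^\delta\pi^*\) everywhere, and Theorem~\ref{thm-dual} gives the value of \eqref{eqn-tsb} within \(\delta\).
\end{rmk}
\begin{proof}
Increase \(M\) so that \(\delta\ge e^{-M}\). We show that
\begin{equation}
\label{eqn-start}
\text{a point \(\hat u\) with \(\ninf{\hat u-u^*}\le r\) can be found in time \(M^C\) with probability \(\ge1-e^{-M^2}\).}
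\end{equation}
The theorem then follows from Proposition~\ref{prop-local} with \(N=N_0+\lceil\Lambda^2\delta^{-2}\rceil\).

Let \(V_0(z)=\|z\|^2/(2M^4)\) and \(V_t=(1-t)V_0+tV\), and leave the other data unchanged. These instances satisfy Assumption~\ref{asmp} with \(M^4\) in place of \(M\). Let \(u^t\) be their solutions, \(P^t\) their mass maps, and \(r'\le r\) the radius in Proposition~\ref{prop-local} for the parameter \(M^4\).

\emph{Step 1.} We locate \(u^0\). At \(t=0\) the bridge is a product measure, so \(P^0_{ij}(u^0)=a_ib_j\). The function \(\exp(F_k(\cdot,u^0)-V_0)\) is \(m_k\) times the density of \(N(M^4v_k,M^4\Id)\), where
\[
\log m_k=u_k^0+\tfrac12M^4\|v_k\|^2+d\log(2\pi M^4),\qquad M^{-2}\le P_k^0(u^0)\le m_k\le1.
\]
Under this Gaussian law, \(F_k-F_l\) is normal with standard deviation \(\tau=M^2\|v_k-v_l\|\ge M\) and mean \(\tau^2/2+\log(m_k/m_l)\). The law thus gives mass at least \(1-e^{-M}\) to its own cell. Hence \(\log m_{ij}=\log(a_ib_j)+O(e^{-M})\). This gives an explicit element of \(\cU\) within \(r'/2\) of \(u^0\).

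\emph{Step 2.} We control the motion of \(u^t\). Let \(\cB\) and \(B\) refer to the instance \(t\). By \eqref{eqn-V} and \eqref{eqn-moment}, if \(|t'-t|\le M^{-C}\), then \(\ninf{P^{t'}/P^t-1}\le M^C|t'-t|\) on \(\cB\). By Propositions~\ref{prop-exp} and~\ref{prop-inv}, the continuous map
\[
h\mapsto h-B\bigl(P^{t'}(u^t+h)/P^t(u^t)-1\bigr)
\]
takes values of norm at most \(M^C(\ninf h^2+e^{-M^2}+|t'-t|)\). It thus preserves a ball of some radius \(M^{-C}\le r'/2\), once \(|t'-t|\) is below a suitable \(\Delta t=M^{-C}\). By Brouwer's theorem it has a fixed point \(h\). Then \(u^t+h\) solves \eqref{eqn-foc} for \(t'\), so \(\ninf{u^{t'}-u^t}\le r'/2\) by uniqueness.

\emph{Step 3.} A point within \(r'/2\) of \(u^t\) is within \(r'\) of \(u^{t+\Delta t}\). Proposition~\ref{prop-local}, with \(N=M^C\), improves it to a point within \(r'/2\) of \(u^{t+\Delta t}\). After \(M^C\) such steps we reach \(t=1\). A union bound proves \eqref{eqn-start}.
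\end{proof}

\section{High-accuracy sampling}
\label{sec-sample}
\begin{thm}
\label{thm-main}
Let Assumption~\ref{asmp} hold and let \(0<\delta<1/2\). The transport-relaxed bridge \(\pi^*\) can be sampled with error \(\delta\) in expected time \(\poly(M,\log(1/\delta))\).
\end{thm}
\begin{rmk}
The bound includes all preprocessing. If \(\gamma\) is the endpoint law of a diffusion, joining the two halves of the output by a bridge of that diffusion gives the dynamic relaxed bridge, with the same error on path space.
\end{rmk}
\begin{proof}
After increasing \(M\), it suffices to reach error \(e^{-M}\) in expected time \(M^C\). Find \(\hat u\) by \eqref{eqn-start}, and run the preparation of Proposition~\ref{prop-local}. Until Step~5 we condition on the success of both and use exact draws.

\emph{Step 1. Reduction to a coin.} Draw one copy of \(X\), and set \(\hat P=X(\hat u)\) and \(\hat Z=\sum_k\hat P_k\). For \(\ninf{u-\hat u}\le2r\), define
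\[
g_z(u)=\tfrac12\exp\bigl(F(z,u)-F(z,\hat u)\bigr)\in[0.4,\,0.6].
\]
A trial proceeds as follows. Choose \(k\) with probability \(\hat P_k/\hat Z\), and draw \(z\) from \(\pi_{\hat u}\) conditioned on \(C_k(\hat u)\). Toss a first coin with bias \(X_k(\hat u)/(4\hat P_k)\le1\), using a fresh copy of \(X\). Toss a second coin with bias \(g_z(u^*)\). Accept \(z\) if both coins show heads.

Suppose that the bias of the second coin is realized within \(e^{-5M/4}\), uniformly in \(z\). Up to a factor \(1+O(e^{-5M/4})\), the density of proposing and accepting \(z\in C_k(\hat u)\) is then
\[
\frac{\hat P_k}{\hat Z}\cdot\frac{\pi_{\hat u}(z)}{P_k(\hat u)}\cdot\frac{P_k(\hat u)}{4\hat P_k}\cdot\frac{\pi^*(z)}{2\pi_{\hat u}(z)}=\frac{\pi^*(z)}{8\hat Z}.
\]
Since \(e^{-r}/2\le\hat Z\le2e^r\), a trial succeeds with probability at least \(1/20\), and the proposal density is at most \(5\pi^*\). We return the first accepted point among \(\lceil40M\rceil\) trials, and an arbitrary point if there is none. The error is \(O(e^{-5M/4})\). It remains to construct the second coin.

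\emph{Step 2. Level differences.} Let \(N_\ell=2^\ell N_0\) and \(\sigma_\ell=\Lambda N_\ell^{-1/2}\) for \(0\le\ell\le K\), where \(K\le5M\) is the first index with \(N_K\ge e^{3M}\). We increase \(N_0\) so that \(\sigma_0\le1/100\). For \(\ell\ge1\), take \(N_\ell\) fresh copies of \(X\). Apply Proposition~\ref{prop-local} to all of them, to the first half and to the second half, and call the results \(u,u',u''\). Put
\begin{equation}
\label{eqn-delta}
\Delta_\ell=g_z(u)-\tfrac12g_z(u')-\tfrac12g_z(u'').
\end{equation}
The means telescope:
\begin{equation}
\label{eqn-tele}
\E g_z(u_{N_0})+\sum_{\ell=1}^K\E\Delta_\ell=\E g_z(u_{N_K})=g_z(u^*)+O(\sigma_K+e^{-M^2}).
\end{equation}
Outside an event of probability \(3e^{-M^2}\), all three estimates satisfy \eqref{eqn-bahadur}. We claim that then
\begin{equation}
\label{eqn-two}
|\Delta_\ell|\le3\sigma_{\ell-1},\qquad\text{and}\qquad|\Delta_\ell|\le3\sigma_{\ell-1}^2\quad\text{if }\gap(z,u^*)>2\sigma_{\ell-1}.
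\end{equation}
The first bound holds because \(g_z\) is \(1\)-Lipschitz. Under the gap condition, a single index \(l\) attains \(F(z,\cdot)\) at \(u^*,u,u'\) and \(u''\). At each of these points,
\[
|g_z(u^*+h)-g_z(u^*)(1+h_l)|\le\tfrac12h_l^2.
\]
The vector \(\xi\) of the full sample is the average of those of the two halves. Hence \eqref{eqn-bahadur} gives \(\ninf{u-\frac12u'-\frac12u''}\le\sigma_\ell^2+\sigma_{\ell-1}^2\). Together these estimates give \(|\Delta_\ell|\le\frac32(\sigma_\ell^2+\sigma_{\ell-1}^2)\), which proves \eqref{eqn-two}.

\emph{Step 3. The coin.} Let \(\tilde u_0,\dots,\tilde u_{K-1}\) be further independent estimates, with \(\tilde u_\ell\) based on \(N_\ell\) copies. We call them \emph{pilots}. They are part of the probability space, but each is computed only when requested. Call pilot \(\ell\) \emph{clear} if \(\gap(z,\tilde u_\ell)>4\sigma_\ell\). The coin is generated as follows.
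\begin{enumerate}[(a)]
\item Choose a level \(\ell\in\{1,\dots,K\}\) with probability \(24\sigma_{\ell-1}\), and no level with the remaining probability.
\item Compute the pilots \(0,1,\dots,\ell-1\) in order, stopping at the first clear one. If one is clear, retain \(\ell\) with probability \(\sigma_{\ell-1}\), and put \(p_\ell=24\sigma_{\ell-1}^2\). Otherwise retain \(\ell\), and put \(p_\ell=24\sigma_{\ell-1}\).
\item Compute \(Y=g_z(u_{N_0})\) from fresh copies. If a level \(\ell\) is retained, add \(\Delta_\ell/p_\ell\), truncated to \([-\frac18,\frac18]\), to \(Y\).
\item Return heads with probability \(Y\).
\end{enumerate}
The probabilities in (a) sum to at most \(82\sigma_0<1\), and \(Y\in[0,1]\) surely. Given all the pilots, each \(p_\ell\) is determined, and level \(\ell\) is retained with probability exactly \(p_\ell\).

Call the pilots \emph{accurate} if \(\ninf{\tilde u_\ell-u^*}\le\sigma_\ell\) for all \(\ell\). This fails with probability at most \(Ke^{-M^2}\). If they are accurate and pilot \(\ell'<\ell\) is clear, then \(\gap(z,u^*)>2\sigma_{\ell'}\ge2\sigma_{\ell-1}\). In both cases of (b), therefore, \eqref{eqn-two} gives \(|\Delta_\ell|\le p_\ell/8\) outside an event of probability \(3e^{-M^2}\). Since \(|\Delta_\ell|\le1\) surely, level \(\ell\) contributes \(\E\Delta_\ell+O(e^{-M^2})\) to the conditional mean of \(Y\). By \eqref{eqn-tele}, the coin has bias
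\[
g_z(u^*)+O(\sigma_K+Ke^{-M^2}).
\]
As \(\sigma_K\le\Lambda e^{-3M/2}\), this is the accuracy required in Step~1.

\emph{Step 4. Expected cost.} Let \(\kappa=\kappa(z)\) be the first \(\ell<K\) with \(\gap(z,u^*)>6\sigma_\ell\), and let \(\kappa=K\) if there is none. Suppose that the pilots are accurate. If \(\kappa<K\), then pilot \(\kappa\) is clear.

A level \(\ell\le\kappa\) chosen in (a) costs at most \(M^CN_\ell\). For a level \(\ell>\kappa\), the pilots cost at most \(M^CN_\kappa\), and the cost \(M^CN_\ell\) is paid only with conditional probability \(\sigma_{\ell-1}\). Given \(z\), the expected cost is thus at most
\[
M^C\Bigl(1+\sum_{\ell\le\kappa}N_\ell^{1/2}+\sum_{\kappa<\ell\le K}\bigl(N_\ell^{-1/2}N_\kappa+1\bigr)\Bigr)\le M^C\bigl(N_\kappa^{1/2}+K\bigr).
\]
The proposal density is at most \(5\pi^*\). By \eqref{eqn-gap}, for \(\ell\ge1\),
\[
\Pb(\kappa\ge\ell)\le\Pb\bigl(\gap(z,u^*)\le6\sigma_{\ell-1}\bigr)\le M^CN_\ell^{-1/2}.
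\]
Consequently \(\E N_\kappa^{1/2}\le M^C(K+1)\), and a trial has expected cost \(M^C\).

\emph{Step 5. Exceptional events.} The algorithm always stops within \(M^CN_K\le e^{4M}\) operations. We have set aside three events: failure of the preprocessing, inaccurate pilots, and a discrepancy between exact and implemented draws. Their total probability is at most \(e^{5M-M^2}\). They add at most one to the expected time, and the total error remains below \(e^{-M}\).
\end{proof}

\begin{cor}
\label{cor}
Let Assumption~\ref{asmp} hold. With error \(\delta\), the bridge can be sampled in worst-case time \(\poly(M,\log(1/\delta))\,\delta^{-1}\), and the labelled bridge in expected time \(\poly(M,\log(1/\delta))\,\delta^{-1}\).
\end{cor}
\begin{proof}
It suffices to reach error \(O(\delta)\), and we may assume \(\delta\ge e^{-M}\). For the first claim, stop the sampler at \(1/\delta\) times the bound on its expected time, and apply Markov's inequality.

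For the second claim, first sample \(z\). Then compute fresh pilots until one is clear or \(\sigma_\ell\le\delta M^{-C}\). Return the label of \(z\) for the last pilot. With accurate pilots, the label can be wrong only if \(\gap(z,u^*)\le2\delta M^{-C}\), which has probability \(O(\delta)\) by \eqref{eqn-gap}. Pilot \(\ell\) is needed with probability at most \(M^CN_\ell^{-1/2}+O(\delta)\), and only levels with \(N_\ell\le M^C\delta^{-2}\) occur. The expected cost is therefore \(M^C/\delta\).
\end{proof}

\section{Hardness and lower bounds}
\label{sec-hard}
The first result concerns Turing machines with rational input.
\begin{thm}
\label{thm-sharp}
Let \(\gamma=N(0,2\Id_{2d})\), \(\varepsilon=2\) and \(\nu=\delta_0\). Given \(M\) in unary and a rational measure \(\mu\) satisfying Assumption~\ref{asmp}, computing the differences \(u_k^*-u_l^*\) within \(2^{-M}\) is \#P-hard under polynomial-time Turing reductions.
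\end{thm}
\begin{rmk}
In the instances below, \(v_k\) lies in \(C_k(u^*)\). It is therefore equally hard to compute the ratios \(\pi^*(v_k)/\pi^*(v_l)\).
\end{rmk}
\begin{proof}
\emph{Step 1.} Counting the linear extensions of a partial order on \(\{1,\dots,d\}\) is \#P-hard \citep{bw}. Their number is \(d!\) times the volume of the order polytope, which consists of the order-preserving points of \([0,1]^d\). Relabel the elements so that the natural order is a linear extension. Let \(Q\) be the order polytope translated by \(-(1,\dots,d)/(d+1)\).

Let \(c_1=0\), and let \(c_2,\dots,c_{n-1}\) be the mirror images of the origin in the hyperplanes defining \(Q\). These are distinct points of \((d+1)^{-1}\mathbb Z^d\) of norm at most \(2\). Add a remote point \(c_n=(L,0,\dots,0)\), where the integer \(L\ge3d\) is polynomial in \(d\) and is chosen last. The Voronoi cell of \(c_1\) is \(Q\).

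\emph{Step 2.} Let \(T\) be a large constant multiple of \(d^2\). For rational \(t\in[T,2T]\), take \(x_i=2tc_i\). Since \(m=1\), we index cells by \(i\). The function \(\exp(F_i(\cdot,u)-V)\) is \(e^{w_i}\) times the density of \(N(v_i,\Id)\), where \(w_i-u_i\) is explicit. Hence
\[
\log P_i=w_i+\psi_i(w),
\]
where \(\psi_i(w)\) is the log-probability of the \(i\)-th cell under \(N(v_i,\Id)\). Under this law, \(F_i-F_{i'}\) is normal with standard deviation \(\tau=t\|c_i-c_{i'}\|\ge T/(d+1)\) and mean \(\tau^2/2+w_i-w_{i'}\). On \(\{\ninf w\le1\}\), it follows that \(\psi\) is bounded by \(1/10\) and is \(1/10\)-Lipschitz, and that \(|\psi_n|\le2^{-L}\).

For \(\ninf s\le1/2\), the contraction principle gives a unique solution \(w(s)\) of \(w+\psi(w)=s\) in the unit ball. It is \(10/9\)-Lipschitz in \(s\). Up to a common additive constant, \(w(s)\) corresponds to the optimal potentials for the weights \(a_i\propto e^{s_i}\), which are at least \(1/(3n)\). A solver for the problem in the theorem thus returns the differences of the coordinates of \(w(s)\). Since \(|w_n(s)-s_n|\le2^{-L}\), it returns \(w(s)\) itself.

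The map \(s\mapsto s-w(s)=\psi(w(s))\) is a \(1/9\)-contraction with fixed point \(\psi(0)\). Iterate it from zero, rounding the weights to rationals. For any polynomial number of digits, taking \(L\) and then \(M\) to be large enough polynomials, we obtain that many digits of
\[
e^{\psi_1(0)}=(2\pi)^{-d/2}\,t^d\,f(t^2),\qquad\text{where }f(\lambda)=\int_Qe^{-\lambda\|x\|^2/2}\md x.
\]

\emph{Step 3.} We have \(|f^{(J)}|\le d^J\) on \([0,\infty)\). Interpolate \(f\) at the nodes \(T^2(1+\iota/J)^2\), \(0\le\iota<J\), and evaluate the interpolant at zero. The error is at most \((4T^2d)^J/J!\), which is below \(1/(4\,d!)\) for a polynomially large \(J\). The Lagrange weights at zero are at most \((2J)^J\) in absolute value, so polynomially many digits at the nodes suffice. Rounding recovers the integer \(d!\,f(0)=d!\vol Q\).
\end{proof}

The last result is unconditional. It shows that the exponents in Theorem~\ref{thm-pot} and Corollary~\ref{cor} cannot be lowered.
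\begin{thm}
\label{thm-lower}
For each small \(\delta>0\), there is a family of instances that differ only in \(\rho\) and satisfy Assumption~\ref{asmp} with \(n=2\), \(m=1\) and \(M=d=O(\log(1/\delta))\), for which the following holds. As \(\delta\to0\), a randomized algorithm that accesses \(\rho\) only by evaluation and is correct on the whole family needs, on some instance,
\begin{enumerate}[(i)]
\item \(\delta^{-2+o(1)}\) evaluations in the worst case to find \(u^*\) within \(\delta\) with probability \(2/3\);
\item \(\delta^{-1+o(1)}\) evaluations in the worst case to sample the bridge with error \(\delta\);
\item \(\delta^{-1+o(1)}\) evaluations in expectation to sample the labelled bridge with error \(\delta\).
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1. The instances.} Let \(d=1+\lceil4\log_2(1/\delta)\rceil\), \(\varepsilon=2\) and \(\nu=\delta_0\). Let \(\mu\) be uniform on \(x_1=(2,0,\dots,0)\) and \(x_2=-x_1\). Write \(x=(t,w)\) with \(w\in\R^{d-1}\).

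Fix a smooth even function \(\chi_0\) with values in \([0,1]\) that vanishes on \([-\frac12,\frac12]\) and equals one outside \([-1,1]\). Put \(\chi(w)=\prod_\iota\chi_0(dw_\iota)\). Fix a nonzero smooth odd function \(\psi\), supported in \(\{1\le|t|\le2\}\), with \(0\le\psi\le1\) on \(\R_+\). For \(\omega:\{\pm1\}^{d-1}\to\{\pm1\}\), let
\[
\rho_\omega(z)=(4\pi)^{-d}e^{-\|z\|^2/4}\bigl(1+c_0d^{-3}\,\omega(\operatorname{sign}w)\,\chi(w)\,\psi(t)\bigr).
\]
This is a probability density because \(\psi\) is odd. For a small constant \(c_0\), we have \(\frac12\Id\preceq\nabla^2V\preceq2\Id\) and \(\nabla V(0)=0\). An evaluation of \(\rho_\omega\) reveals at most one value of \(\omega\).

Let \(\varphi\) and \(\Phi\) be the standard normal density and distribution function. Let \(\eta\) be \(c_0d^{-3}\) times the standard Gaussian mean of \(\chi\). Then \(\eta\) is of order \(d^{-3}\), so \(\eta=\delta^{o(1)}\). Put \(s=\eta\bar\omega\), where \(\bar\omega\) is the average of \(\omega\). Under \(\pi^*\), the coordinate \(t\) has density
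\[
c(s)\,e^{|t-\tau|}\varphi(t)\bigl(1+s\psi(t)\bigr),\qquad\tau=(u_2^*-u_1^*)/2,
\]
where \(c(s)\) is a normalizing constant. Equation \eqref{eqn-foc} says that \(\tau\) is the median. For \(|\tau|<1\), this reads
\[
2s\cosh\tau\int_0^\infty e^t\varphi(t)\psi(t)\md t=\sqrt e\,\bigl(e^\tau\Phi(1+\tau)-e^{-\tau}\Phi(1-\tau)\bigr).
\]
Hence \(\tau(s)\) and \(c(s)>0\) are smooth near zero and do not depend on \(d\), with \(\tau(0)=0\) and \(\tau'(0)>0\). The probability \(G(s)=\pi^*(t\le0)\) equals \(G_+(s)\) for \(s\ge0\) and \(G_-(s)\) for \(s\le0\), where
\[
G_\pm(s)=\frac12-c(s)\int_0^{\tau(s)}e^{\pm(\tau(s)-t)}\varphi(t)\md t.
\]
Both branches are smooth near zero, and \(G_-(s)-G_+(s)\ge c_1s^2\) for a constant \(c_1>0\).

Under \(\Pb_\theta\), let the values of \(\omega\) be independent with mean \(\theta\). The new values seen by an algorithm are then independent coin tosses, and \(\E_\theta|\bar\omega-\theta|\le\delta^2\).

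\emph{Step 2. Proof of (i).} An estimate of \(u^*\) within \(\delta\) gives \(\tau\) within \(\delta\). It therefore distinguishes \(\theta=0\) from \(\theta=C\delta/\eta\) with probability at least \(0.6\) under each hypothesis. By Pinsker's inequality, this takes at least a constant times \(\eta^2/\delta^2\) tosses.

\emph{Step 3. Proof of (ii).} Suppose that the sampler makes at most \(N\) evaluations. Let \(g(\theta)\) be the \(\Pb_\theta\)-probability that its output has \(t\le0\). Then \(|g(\theta)-G(\eta\theta)|\le2\delta\). The function \(g\) is the mean of a function of \(N\) tosses with values in \([0,1]\). Differentiate the product likelihood, and use that the products of the scores over distinct sets of tosses are orthogonal. For fixed \(p\ge3\) and \(|\theta|\le1/2\), this gives
\[
|g^{(p)}(\theta)|\le p!\binom Np^{1/2}(1-\theta^2)^{-p/2}\le C_pN^{p/2}.
\]
Take the \(p\)-th finite difference of \(G\) at the nodes \(s,0,-s,\dots,-(p-1)s\), where \(s>0\). Only the first node uses the branch \(G_+\). The difference is therefore at least \(c_1s^2-O(s^p)\) in absolute value. Comparing with \(g\), we obtain
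\[
c_1s^2-O(s^p)\le C_p\bigl(s\sqrt N/\eta\bigr)^p+2^{p+1}\delta.
\]
Choose \(s\) to be a large multiple of \(\sqrt\delta\), depending on \(p\). Then \(N\ge c_p\,\eta^2\delta^{-1+2/p}\) for small \(\delta\). Since \(p\) is arbitrary, (ii) follows.

\emph{Step 4. Proof of (iii).} Let \(\mathcal E\) be the event that the output has \(t>0\) and label \(2\). Its probability under the labelled bridge is \((\frac12-G(s))^+\). We can thus choose \(\theta=C\delta/\eta\) so that the sampler satisfies
\[
\Pb_0(\mathcal E)\le2\delta,\qquad\Pb_\theta(\mathcal E)\ge8\delta.
\]
Let \(N=\lfloor(8\theta^2\log(1/\delta))^{-1}\rfloor\). For the first \(N\) tosses, the log-likelihood ratio of \(\Pb_\theta\) to \(\Pb_0\) is at most \(\theta\) times their sum. By Hoeffding's inequality, it is at most one outside an event of \(\Pb_\theta\)-probability \(\delta\). Hence
\[
\Pb_\theta(\mathcal E,\ \text{at most \(N\) evaluations})\le2e\delta+\delta\le7\delta.
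\]
Under \(\Pb_\theta\), the sampler therefore makes more than \(N\) evaluations with probability at least \(\delta\). On some instance, the expected number of evaluations is at least \(\delta N=\delta^{-1+o(1)}\).
\end{proof}

\end{document}
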